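\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{Which Rao Distances Survive Post-Processing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rao differential privacy charges a mechanism the Fisher--Rao distance between
its outputs on adjacent datasets, measured inside a parametric family. These
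budgets add in squares, and are meant not to increase under post-processing. We
ask for which families the two rules are compatible, and answer the question
for all finite-dimensional exponential families. Apart from a Gaussian location
factor, the family must be a product of Tweedie families with a common index or
a product of Wishart families on symmetric cones. In each case the squared Rao
distance is exactly a Beta mixture of R\'enyi divergences. If composition may
be adaptive, only Gaussian location and Poisson factors remain. Outside
exponential families, we show that post-processing can square the Rao budget of
composed Laplace mechanisms, and that a polynomial increase occurs for every
generalized Gaussian mechanism of degree at least one except the Gaussian.
\end{abstract}

\section{Introduction and Motivation}

Differential privacy (DP) \citep{dwork06} limits how well the output of a
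mechanism distinguishes adjacent datasets. A numerical limit of this kind is
useful because of two rules. Composition gives the budget of several releases,
and post-processing says that computing on a release cannot raise its budget.

\citet{soto25} proposed the Rao distance \citep{rao45} as the budget. The
resulting definition, Rao DP, has a Pythagorean composition rule and simple
calibrations for the Laplace, Gaussian and generalized Gaussian mechanisms.
These calibrations use the geodesic distance \emph{inside a parametric family}.
Soto's argument for post-processing uses a different quantity,
$2\arccos\int\sqrt{pq}$, which is the geodesic distance among all densities and
never exceeds $\pi$. This leaves a question about the distance that is actually
charged: \emph{for which families is the Rao distance compatible with both
composition and post-processing?}

The monotonicity of Fisher information \citep{cencov82,ay15} does not answer
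it. That theory compares a family with its image under a Markov kernel, and so
assigns an output a budget that depends on how the output was produced. Privacy
depends only on the output laws. A kernel may send two members of a family to
two other members while sending the geodesic between them out of the family,
and Fisher information then gives no comparison of the two distances. Work on
the global distance has addressed closed forms \citep{miyamoto24}, bounds
\citep{nielsen24}, its relation to the Hellinger distance \citep{mielke25} and
group invariance \citep{nielsen26}. We know of no earlier treatment of the
question above.

The closest results come from two other directions. \citet{mu21} proved that an
additive divergence obeying data processing is, on pairs with bounded
likelihood ratio, a mixture of R\'enyi divergences. We adapt their method to
unbounded ratios, which reduces our problem to deciding when such a mixture is
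a squared geodesic distance. That leads to a one-parameter family of
fourth-order differential equations. For one value of the parameter,
\citet{hildebrand13} solved the equation in terms of Jordan algebras. We need
the other values too, including one at which the equation is too weak and a
sixth-order identity is required.

Our contributions are the following.
\begin{enumerate}
\item We classify the exponential families, of any finite dimension, whose Rao
distance extends to a budget obeying both rules, and we give the extension
explicitly (Theorem~\ref{thm:main}).
\item We show that adaptive composition leaves only Gaussian location and
Poisson families (Theorem~\ref{thm:adaptive}).
\item For families with a bounded statistic or an exponential tail, we show that
every failure can be witnessed by mechanisms from the family itself
(Theorem~\ref{thm:inside}).
\item We show that the Laplace and generalized Gaussian budgets can grow
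polynomially under post-processing (Corollary~\ref{cor:gg}).
\end{enumerate}

\section{Background}

We first recall how pairs of distributions are compared, then describe the
families in the classification and their Rao distance.

\subsection{Differential Privacy and the Blackwell Order}

On two adjacent datasets a mechanism produces a \emph{pair} $E=(P,Q)$, which we
take to be mutually absolutely continuous laws on a Polish space. Conversely,
each pair is a mechanism on a single private bit. We write $\ell=\log(dQ/dP)$
for the privacy loss, $E^*=(Q,P)$ for the reversed pair, and $E\otimes F$ for
independent composition. We write $E\succeq F$ if a single Markov kernel sends
the two laws of $E$ to those of $F$, in order. Let
\[
\delta_E(t)=\E_P(e^\ell-e^t)_+ ,\qquad t\in\R .
\]

\begin{theorem}[\citealp{blackwell53}]\label{thm:blackwell}
The following are equivalent: $E\succeq F$; $\delta_E\ge\delta_F$ on $\R$; every
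test for $F$ is matched by a test for $E$ with no larger size and no smaller
power.
\end{theorem}

We normalize the R\'enyi divergences $D_\alpha$ by setting
\[
M_E(\alpha)=\E_Pe^{\alpha\ell},\qquad
\rho_\alpha(E)=\frac{2\log M_E(\alpha)}{\alpha(\alpha-1)},\qquad\alpha\in\R,
\]
with limits taken at $0$ and $1$. Then $\rho_\alpha(E)=2D_\alpha(Q\|P)/\alpha$
for $\alpha>0$, and $\rho_\alpha(E^*)=\rho_{1-\alpha}(E)$. Each $\rho_\alpha$ is
additive under $\otimes$, monotone under $\succeq$, and positive unless $P=Q$.
A pair is \emph{regular} if $M_E$ is finite on a neighborhood of $[0,1]$.
Composition and post-processing preserve regularity.

\begin{theorem}[{\citealp[Theorem 1]{mu21}}]\label{thm:mpst}
Let $E$ and $F$ have bounded privacy losses, with different essential suprema
and different essential infima. If $\rho_\alpha(E)>\rho_\alpha(F)$ for all
$\alpha\in\R$, then $E^{\otimes k}\succeq F^{\otimes k}$ for all large $k$.
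\end{theorem}

\subsection{Exponential Families}

An \emph{exponential family} $\cP$ consists of the laws
$dP_\theta=e^{\theta\cdot T-\psi(\theta)}d\nu$. We assume that the statistic $T$
is finite-dimensional and not confined to an affine hyperplane, and that
$\theta$ ranges over the nonempty interior $\Theta$ of the set where $\psi$ is
finite. The function $\psi$ is analytic, and every pair from $\cP$ is regular,
since
\begin{equation}\label{eq:M}
\log M_{(P_\theta,P_{\theta+x})}(\alpha)
=\psi(\theta+\alpha x)-(1-\alpha)\psi(\theta)-\alpha\psi(\theta+x).
\end{equation}
We identify families whose cumulant functions agree after an invertible affine
change of $\theta$ and the addition of an affine function. Three kinds will
occur.

\begin{itemize}
\item A \emph{Gaussian location family} has $\psi(\theta)=|\theta|^2/2$.
\item A \emph{Tweedie family of index} $c\in(0,\infty)$ has
$\psi''(\theta)=\gamma(-\theta)^{-c}$ on $\theta<0$, with $\gamma>0$
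\citep{tweedie84,barlev86,jorgensen87}. It exists for every $c$ and $\gamma$, as
the infinitely divisible family with L\'evy density
$\gamma t^{c-3}e^{\theta t}/\Gamma(c)$ on $t>0$. Index $3/2$ is inverse Gaussian
and index $2$ is gamma with fixed shape. Index $\infty$ denotes the Poisson
family, $\psi''(\theta)=\gamma e^\theta$.
\item A \emph{Wishart family} is an exponential family with
$\psi(\theta)=-\gamma\log\det(-\theta)$, where $-\theta$ ranges over the
symmetric cone of a simple Euclidean Jordan algebra \citep{faraut94}. Examples
are the gamma families and the centered Gaussians with unknown covariance
matrix.
\end{itemize}

\subsection{Rao's Distance}

The Rao distance $d_R$ of a family is the infimum of the lengths of paths within
it, in the Fisher metric. For an exponential family that metric is the Hessian
of $\psi$. A \emph{composition from} $\cP$ is a product
$E=E_1\otimes\dots\otimes E_k$ of pairs from $\cP$. Its distance in the product
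family satisfies $d_R(E)^2=\sum_i d_R(E_i)^2$, which is the composition rule of
Rao DP.

\begin{example}\label{ex:gauss}
In the family of all $N(\mu,\sigma^2)$, the pair $(N(0,1),N(\mu,1))$ has Rao
distance $\sqrt8\,\operatorname{arsinh}(\mu/\sqrt8)$ for $\mu>0$, which grows like
$\log\mu$. By sufficiency of the sample mean, it can be post-processed into $k$
independent copies of $(N(0,1),N(\mu/\sqrt k,1))$. Their total Rao budget tends
to $\mu$ as $k\to\infty$. Thus post-processing can increase the budget
exponentially.
\end{example}

\section{Accounting for Rao Budgets}

Post-processing usually takes a mechanism out of its family. To state the two
rules we therefore need a budget that is also defined outside the family.

\begin{definition}
An \emph{accountant} assigns to each regular pair a number
$A(E)=A(E^*)\in[0,\infty)$ such that
\[
A(E\otimes F)^2=A(E)^2+A(F)^2,\qquad\quad
E\succeq F\ \Longrightarrow\ A(E)\ge A(F).
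\]
A family is \emph{accountable} if some accountant agrees with $d_R$ on all its
pairs.
\end{definition}

We assume neither continuity nor a triangle inequality for $A$. For example, let
$B_c\sim\mathrm{Beta}(c/2,c/2)$, with $B_\infty=1/2$. Then
\begin{equation}\label{eq:Ac}
A_c(E)^2=\E\,\rho_{B_c}(E)
\end{equation}
defines an accountant for each $c\in(0,\infty]$.

\begin{theorem}\label{thm:main}
For an exponential family $\cP$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cP$ is accountable.
\item[(b)] $\cP$ is the product of a Gaussian location family with either
finitely many Tweedie families of one index $c\in(0,\infty]$, or finitely many
Wishart families, in which case we put $c=2$. Either part may be absent.
\item[(c)] $d_R=A_c$ on all pairs from $\cP$, for some $c\in(0,\infty]$.
\end{enumerate}
\end{theorem}

Clearly (c) implies (a), and Theorem~\ref{thm:beta} shows that (b) implies (c).
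The remaining implication follows from the next two statements, because
\eqref{eq:M} is finite on $[-1,2]$ for all pairs with parameters in a small
ball. We call a measure \emph{symmetric} if it is invariant under
$\alpha\mapsto1-\alpha$.

\begin{lemma}\label{lem:mixture}
For every accountant there is a finite symmetric measure $m$ on $[-1,2]$ such
that $A(E)^2=\int\rho_\alpha(E)\,dm(\alpha)$ whenever $M_E$ is finite on
$[-1,2]$.
\end{lemma}

\begin{theorem}\label{thm:local}
Let $\cP$ be an exponential family and $m$ a finite symmetric measure of compact
support. Suppose that $d_R^2=\int\rho_\alpha\,dm$ for all pairs with parameters
in some open ball. Then $m$ is a probability measure and $\cP$ is as in
Theorem~\ref{thm:main}(b). Unless $\cP$ is a Gaussian location family,
$4\int\alpha(1-\alpha)\,dm=(1+1/c)^{-1}$.
\end{theorem}

Theorem~\ref{thm:local} is the main step and is proved in
Appendix~\ref{app:class}. Lemma~\ref{lem:mixture} is proved in
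Appendix~\ref{app:mixture}.

\subsection{Composition}

An analyst may choose a second mechanism after seeing the output $y$ of the
first. If $E$ is followed by $F_y$ in this way, let $J$ be the pair of joint
laws. The adaptive form of the composition rule is
\begin{equation}\label{eq:adaptive}
A(J)^2\le d_R(E)^2+\sup_y d_R(F_y)^2 .
\end{equation}

\begin{theorem}\label{thm:adaptive}
An exponential family $\cP$ has an accountant that agrees with $d_R$ and
satisfies \eqref{eq:adaptive}, for all regular $J$ with $E$ and $F_y$ from $\cP$,
if and only if $\cP$ is a product of Gaussian location and Poisson families.
\end{theorem}

\begin{proof}
For such a product $d_R^2=A_\infty^2=-8\log M(1/2)$, and \eqref{eq:adaptive}
follows from $M_J(1/2)\ge M_E(1/2)\inf_yM_{F_y}(1/2)$.

Conversely, suppose that $\cP$ is not such a product and that $A$ agrees with
$d_R$. By Theorem~\ref{thm:local}, the measure $m$ of Lemma~\ref{lem:mixture} is a
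symmetric probability measure other than the point mass at $1/2$. Choose
$\theta$ and $x$ at which the third derivative of $\psi$ in direction $x$ equals
$3$, and let $F=(P_\theta,P_{\theta+hx})$. Expanding \eqref{eq:M} gives, uniformly
on $[-1,2]$,
\[
\rho_\alpha(F)=d_R(F)^2+h^3(\alpha-\tfrac12)+O(h^4).
\]
Fix a pair $E$ of distinct laws from $\cP$ with $M_E$ finite on $[-1,2]$. Follow
it by $F$ when $\ell>0$ and by $F^*$ otherwise. Then
$M_J=M_E\,(wM_F+(1-w)M_{F^*})$, where
$w(\alpha)=\E_P[e^{\alpha\ell};\ell>0]/M_E(\alpha)$ is strictly increasing. Hence
\[
\rho_\alpha(J)=\rho_\alpha(E)+d_R(F)^2
+h^3(2w(\alpha)-1)(\alpha-\tfrac12)+O(h^4).
\]
The coefficient of $h^3$ integrates to $2\operatorname{Cov}_m(w(\alpha),\alpha)>0$.
So \eqref{eq:adaptive} fails for small $h>0$.
\end{proof}

\subsection{Post-Processing}

One might hope to save more families by assigning no budget to pairs outside
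them. This gives a weaker requirement.

\begin{definition}
A family is \emph{immune} if $E\succeq F$ implies $d_R(E)\ge d_R(F)$ for all
compositions $E$ and $F$ from it.
\end{definition}

Accountable families are immune. We say that $\cP$ has an \emph{exponential tail}
if there are $\theta$, $x$ and $K$ with $P_\theta(x\cdot T\ge t)\ge e^{-Kt}$ for
all large $t$. The negative binomial, beta and Dirichlet families have one, as
do Gaussian families with unknown covariance.

\begin{theorem}\label{thm:inside}
An exponential family with an exponential tail is immune if and only if it is
accountable. An exponential family with a bounded statistic is never immune.
\end{theorem}

The proof is in Appendix~\ref{app:inside}. The second statement covers the
Bernoulli and categorical families, which contain randomized response and the
exponential mechanism on a finite set.

\section{Mechanisms}

We now verify the formula $d_R=A_c$, and then treat the additive mechanisms
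calibrated by \citet{soto25}.

\subsection{Tweedie and Wishart Mechanisms}

\begin{theorem}\label{thm:beta}
On each family in Theorem~\ref{thm:main}(b), $d_R=A_c$.
\end{theorem}

\begin{proof}
Both squares are additive, so it suffices to treat one factor. In a Gaussian
location family $\rho_\alpha=d_R^2$ for every $\alpha$.

For a Tweedie family put $\phi(t)=\psi(\theta+tx)$. Euler's beta integral, in the
form known as Feynman parametrization, states that
$(ab)^{-c/2}=\E(B_ca+(1-B_c)b)^{-c}$ for $a,b>0$. Therefore
\[
\sqrt{\phi''(u)\phi''(v)}=\E\,\phi''\bigl(B_cu+(1-B_c)v\bigr),
\]
and this is also true for $c=\infty$. Integrate over $(u,v)\in[0,1]^2$. The left
side gives $d_R^2$, and by \eqref{eq:M} the right side gives
\[
\E\,\frac{\phi(1)-\phi(B_c)-\phi(1-B_c)+\phi(0)}{B_c(1-B_c)}
=\E\,\frac{\rho_{B_c}+\rho_{1-B_c}}2=A_c^2 .
\]

For a Wishart family, linear automorphisms act transitively on the cone and
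change $\psi$ by constants. We may thus assume that the two cone elements are the
unit and an element with eigenvalues $\lambda_i$. The distance on a symmetric cone
is then $d_R^2=\gamma\sum_i\log^2\lambda_i$. Both this and \eqref{eq:M} are the sums
of the corresponding quantities for the gamma pairs with parameters
$(-1,-\lambda_i)$. The case $c=2$ applies.
\end{proof}

The Gaussian location and Poisson cases are the familiar identity between
$d_R^2$ and eight times the Bhattacharyya distance. For positive definite
matrices the theorem reads
\[
\bigl\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\bigr\|_F^2
=2\int_0^1\log\frac{\det((1-\alpha)\Sigma_0+\alpha\Sigma_1)}
{(\det\Sigma_0)^{1-\alpha}(\det\Sigma_1)^{\alpha}}\,
\frac{d\alpha}{\alpha(1-\alpha)} .
\]

\begin{corollary}
A Markov kernel that sends two nondegenerate centered Gaussians to two
nondegenerate centered Gaussians cannot increase the affine-invariant distance
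between their covariance matrices. The kernel may be nonlinear and may change the
dimension.
\end{corollary}

So a Gaussian family passes when only its mean varies and when only its
covariance varies. Example~\ref{ex:gauss} shows that it fails when both do.

\subsection{Laplace and Generalized Gaussian Mechanisms}

Fix $N\ge1$, let $f(x)\propto e^{-|x|^N}$, and let $S_\Delta=(f,f(\cdot-\Delta))$.
This is the generalized Gaussian mechanism \citep{liu19} with unit scale and
sensitivity $\Delta$. The case $N=1$ is the Laplace mechanism. If $I_N$ is the
Fisher information for location, then $d_R(S_\Delta)=\Delta\sqrt{I_N}$. Rao DP
therefore prices $k$ unit shifts like one shift of size $\sqrt k$. Post-processing
exchanges them at a different rate.

\begin{theorem}\label{thm:gg}
There are constants $c_1,c_2>0$, depending only on $N$, such that for all large $k$,
\[
S_{c_2k^{1/N}}\ \succeq\ S_1^{\otimes k}\ \succeq\ S_{c_1k^{1/N}} .
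\]
\end{theorem}

The proof is in Appendix~\ref{app:gg}. Using the second relation when $N<2$ and the
first when $N>2$ gives the following.

\begin{corollary}\label{cor:gg}
The generalized Gaussian location family of degree $N\ge1$ is immune if and only
if $N=2$. For other $N$ there are compositions with arbitrarily large Rao budget
$r$ that can be post-processed into compositions with budget of order
$r^{\max(2/N,\,N/2)}$.
\end{corollary}

\section{Discussion}

Rao DP was proposed as an alternative to definitions based on divergences. For
exponential families, it obeys its two rules exactly when it coincides with one of
the divergence-based budgets \eqref{eq:Ac}. It also obeys the adaptive rule exactly
when it is a bound on the R\'enyi divergence of order $1/2$. Even accountable
mechanisms cannot be combined freely: the gamma and Poisson families are each
accountable, but their product is not, and by Theorem~\ref{thm:inside} it is not
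immune.

\citet{soto25} suggests that Rao DP and Gaussian DP \citep{dong22} may measure the
same thing. On accountable families one direction holds, since $\mu$-Gaussian DP
means $(N(0,1),N(\mu,1))\succeq E$ and so gives $A_c(E)\le\mu$. The converse fails.
Two distinct Poisson laws have $\sup_\alpha\rho_\alpha=\infty$ and satisfy Gaussian
DP for no $\mu$.

Two cases remain open. Theorem~\ref{thm:main} decides accountability for all
exponential families, but we have not shown that immunity implies accountability
when the statistic is unbounded and has no exponential tail. We also have no
classification of curved or non-exponential families.

\begin{thebibliography}{99}\small

\bibitem[Ay et~al.(2015)]{ay15}
N.~Ay, J.~Jost, H.~V. L\^e and L.~Schwachh\"ofer. Information geometry and
sufficient statistics. \emph{Probab. Theory Related Fields}, 162, 2015.

\bibitem[Bar-Lev and Enis(1986)]{barlev86}
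S.~K. Bar-Lev and P.~Enis. Reproducibility and natural exponential families with
power variance functions. \emph{Ann. Statist.}, 14, 1986.

\bibitem[Blackwell(1953)]{blackwell53}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.},
24, 1953.

\bibitem[Chentsov(1982)]{cencov82}
N.~N. Chentsov. \emph{Statistical Decision Rules and Optimal Inference}. AMS, 1982.

\bibitem[Dong et~al.(2022)]{dong22}
J.~Dong, A.~Roth and W.~J. Su. Gaussian differential privacy.
\emph{J. R. Stat. Soc. B}, 84, 2022.

\bibitem[Dwork et~al.(2006)]{dwork06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in
private data analysis. In \emph{Theory of Cryptography}, 2006.

\bibitem[Faraut and Kor\'anyi(1994)]{faraut94}
J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford, 1994.

\bibitem[Hildebrand(2013)]{hildebrand13}
R.~Hildebrand. Hessian potentials with parallel derivatives. arXiv:1303.7366, 2013.

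\bibitem[J{\o}rgensen(1987)]{jorgensen87}
B.~J{\o}rgensen. Exponential dispersion models. \emph{J. R. Stat. Soc. B}, 49, 1987.

\bibitem[Liu(2019)]{liu19}
F.~Liu. Generalized Gaussian mechanism for differential privacy.
\emph{IEEE Trans. Knowl. Data Eng.}, 31, 2019.

\bibitem[Mielke(2025)]{mielke25}
A.~Mielke. Some notes on the Hellinger distance and various Fisher--Rao distances.
arXiv:2510.02537, 2025.

\bibitem[Miyamoto et~al.(2024)]{miyamoto24}
H.~K. Miyamoto, F.~C.~C. Meneghetti, J.~Pinele and S.~I.~R. Costa. On closed-form
expressions for the Fisher--Rao distance. \emph{Information Geometry}, 7, 2024.

\bibitem[Mu et~al.(2021)]{mu21}
X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. From Blackwell dominance in large
samples to R\'enyi divergences and back again. \emph{Econometrica}, 89, 2021.

\bibitem[Mu et~al.(2024)]{mu24}
X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. Monotone additive statistics.
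\emph{Econometrica}, 92, 2024.

\bibitem[Nielsen(2024)]{nielsen24}
F.~Nielsen. Approximation and bounding techniques for the Fisher--Rao distances
between parametric statistical models. arXiv:2403.10089, 2024.

\bibitem[Nielsen and Okamura(2026)]{nielsen26}
F.~Nielsen and K.~Okamura. Group invariance of $f$-divergences and the Fisher--Rao
distance. arXiv:2606.25790, 2026.

\bibitem[Pomatto et~al.(2020)]{pomatto20}
L.~Pomatto, P.~Strack and O.~Tamuz. Stochastic dominance under independent noise.
\emph{J. Polit. Econ.}, 128, 2020.

\bibitem[Rao(1945)]{rao45}
C.~R. Rao. Information and the accuracy attainable in the estimation of statistical
parameters. \emph{Bull. Calcutta Math. Soc.}, 37, 1945.

\bibitem[Schafer(1966)]{schafer66}
R.~D. Schafer. \emph{An Introduction to Nonassociative Algebras}. Academic Press, 1966.

\bibitem[Soto(2025)]{soto25}
C.~Soto. Rao differential privacy. arXiv:2508.17135, 2025.

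\bibitem[Tweedie(1984)]{tweedie84}
M.~C.~K. Tweedie. An index which distinguishes between some important exponential
families. In \emph{Statistics: Applications and New Directions}, 1984.

\bibitem[Widder(1941)]{widder41}
D.~V. Widder. \emph{The Laplace Transform}. Princeton, 1941.

\end{thebibliography}

\appendix

\section{The Information Matrix of a R\'enyi Mixture}\label{app:class}

We prove Theorem~\ref{thm:local}. Throughout, $\theta$ lies in the given ball. Let
$\psi_n$ be the $n$th derivative of $\psi$ at $\theta$, a symmetric multilinear form
on the parameter space $V$, and let $\psi_n[x]=\psi_n(x,\dots,x)$. Write
$\ip{x}{y}=\psi_2(x,y)$ and $|x|^2=\ip xx$. Define a commutative product on $V$ by
\[
\ip{xy}{z}=\psi_3(x,y,z).
\]
The maps $L_x:y\mapsto xy$ are self-adjoint. We put $x^2=xx$, $x^3=xx^2$ and
$x^4=xx^3$. The inner product and the product both depend on $\theta$.

We will use one elementary fact. If the product is nonzero on a subalgebra $W$,
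maximize $\psi_3[u]$ over the unit sphere of $W$. The first- and second-order
conditions give $u^2=\mu u$ with $\mu>0$, and $\ip{uy}{y}\le\mu|y|^2/2$ for
$y\in W\cap u^\perp$. Hence
\begin{equation}\label{eq:idem}
e=u/\mu\ \text{ is a nonzero idempotent, and }\ L_e\le\tfrac12\ \text{ on }W\cap e^\perp .
\end{equation}

\paragraph{Step 1: a fourth-order equation.}
By \eqref{eq:M} and the hypothesis, for small $x$,
\[
d_R(P_\theta,P_{\theta+x})^2=\sum_{n\ge2}a_n\psi_n[x],\qquad
a_n=\frac2{n!}\int(1+\alpha+\dots+\alpha^{n-2})\,dm .
\]
The series may be differentiated termwise, since $\psi$ is analytic and $m$ has
compact support. Its leading term must be $|x|^2$, so $m$ has mass one. With
$\tau=\int\alpha(1-\alpha)\,dm\le1/4$, symmetry gives
\[
a_2=1,\quad a_3=\tfrac12,\quad a_4=\tfrac{2-\tau}{12},\quad a_5=\tfrac{1-\tau}{24}.
\]
Define $u_n\in V$ by $\ip{u_n}{y}=\psi_{n+1}(x,\dots,x,y)$, so that $u_1=x$ and
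$u_2=x^2$. The gradient of $d_R^2$ in its first argument, with the second held fixed,
is $-2\sum_{n\ge1}b_nu_n$. Here $b_n=((n+1)a_{n+1}-a_n)/2$ with $a_1=0$, so
\[
b_1=1,\quad b_2=\tfrac14,\quad b_3=\tfrac{1-2\tau}{12},\quad b_4=\tfrac{1-3\tau}{48}.
\]
Near the diagonal a Riemannian distance satisfies $|\nabla d^2|^2=4d^2$. Therefore
\begin{equation}\label{eq:eikonal}
\Bigl|\sum_{n\ge1}b_nu_n\Bigr|^2=\sum_{n\ge2}a_n\psi_n[x].
\end{equation}
The terms of degree four give $4\tau\psi_4[x]=|x^2|^2$. If $\tau=0$, then $\psi_3$
vanishes and $\cP$ is a Gaussian location family. Otherwise put $\kappa=1/(4\tau)$,
so that $\kappa<0$ or $\kappa\ge1$. Polarization gives
\begin{equation}\label{eq:pde}
\psi_4(x,y,z,w)=\tfrac\kappa3\bigl(\ip{xy}{zw}+\ip{xz}{yw}+\ip{xw}{yz}\bigr).
\end{equation}
Differentiating the definition of the product in direction $z$, with $x$ and $y$
constant, we obtain
\begin{equation}\label{eq:dprod}
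\partial_z(xy)=\tfrac\kappa3\bigl(z(xy)+x(yz)+y(xz)\bigr)-z(xy).
\end{equation}

\paragraph{Step 2: an algebraic identity.}
Let $X=|x^3|^2=\ip{x^4}{x^2}$ and $Y=\ip{x^2x^2}{x^2}$. We claim that $X=Y$.

Equation~\eqref{eq:pde} gives $u_3=\kappa x^3$. Differentiating
$\psi_4[x]=\kappa|x^2|^2$ in $\theta$ gives
$\ip{u_4}{y}=\kappa\bigl(2\psi_4(x,x,y,x^2)-\psi_3(x^2,x^2,y)\bigr)$, that is,
\begin{equation}\label{eq:u4}
u_4=\kappa\bigl((\tfrac{2\kappa}3-1)\,x^2x^2+\tfrac{4\kappa}3\,x^4\bigr),\qquad
\psi_5[x]=\kappa(2\kappa-1)\,\psi_3(x^2,x^2,x).
\end{equation}
The gradient in $x$ of the second equation is
$5u_4=\kappa(2\kappa-1)(x^2x^2+4x^4)$. Comparing this with the first, we find
\begin{equation}\label{eq:power}
(\kappa-3)(x^2x^2-x^4)=0 .
\end{equation}
This proves the claim unless $\kappa=3$.

If $\kappa=3$, then $u_4=3x^2x^2+12x^4$, and \eqref{eq:dprod} gives
$\partial_x(x^2)=2x^3$. Differentiating \eqref{eq:u4} in $\theta$ yields
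\[
\psi_6[x]=15\bigl(\psi_4(x^2,x^2,x,x)+4\psi_3(x^3,x^2,x)\bigr)=15(6X+Y).
\]
Now $\tau=1/12$, $b_3=5/72$ and $b_4=1/64$. The terms of degree six in
\eqref{eq:eikonal} give
\[
15(a_6-2b_5)(6X+Y)=2b_2b_4\ip{u_2}{u_4}+b_3^2|u_3|^2=\frac{158X+27Y}{1152}.
\]
Since $158\ne6\cdot27$, this is a nontrivial linear relation between $X$ and $Y$,
with coefficients independent of $x$. If the product is zero there is nothing to
prove. Otherwise \eqref{eq:idem} supplies an idempotent, at which $X=Y>0$. So the
relation is $X=Y$.

\paragraph{Step 3: the spectrum of an idempotent.}
Let $e^2=e\ne0$, and let $y\perp e$ be a unit vector with $ey=\lambda y$. Then
$\ip{e}{y^2}=\lambda$. For $x=e+sy$,
\[
x^2=e+2\lambda sy+s^2y^2,\qquad
x^3=e+(\lambda+2\lambda^2)sy+s^2(ey^2+2\lambda y^2)+O(s^3).
\]
The coefficient of $s^2$ in $X-Y$ is
\[
(\lambda+2\lambda^2)^2+2\lambda(1+2\lambda)-12\lambda^3-3\lambda
=\lambda(\lambda-1)(2\lambda-1)^2 .
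\]
Thus every eigenvalue of $L_e$ is $0$, $1/2$ or $1$, at every point of the ball.

\paragraph{Step 4: the algebra when $\kappa\ne3/2$.}
We exclude the eigenvalue $1/2$. Let $e$ be a nonzero idempotent at $\theta$, and let
$L=L(t)$ be multiplication by the fixed vector $e$ at the point $\theta+te$. By
\eqref{eq:dprod},
\[
\dot Ly=(\tfrac{2\kappa}3-1)L^2y+\tfrac\kappa3(Le)y .
\]
In particular $z=Le$ satisfies $\dot z=(\kappa-1)Lz$. Let $f$ solve
$\dot f=(\kappa-1)f^2$ with $f(0)=1$. Then $v=z-fe$ solves the linear equation
$\dot v=(\kappa-1)(L+f)v$ with $v(0)=0$, so $z=fe$ for small $t$. Hence $e/f$ is an
idempotent at $\theta+te$. Its multiplication operator $K=L/f$ satisfies
\[
\dot K=(\tfrac{2\kappa}3-1)f\,(K^2-K).
\]
By Step 3, $\tr K$ takes values in $\frac12\mathbb Z$, so it is constant. Thus
$\tr(K^2-K)=0$. This trace is $-1/4$ times the multiplicity of the eigenvalue $1/2$,
which therefore does not occur.

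It follows that the idempotent in \eqref{eq:idem} annihilates $W\cap e^\perp$, and
that this subspace is again a subalgebra. By induction $V$ is an orthogonal direct
sum of algebras
\[
V=V_0\oplus\R e_1\oplus\dots\oplus\R e_k ,
\]
with $e_i^2=e_i$ and zero product on $V_0$. Define
\[
\tilde\psi\Bigl(x_0+\sum_i s_ie_i\Bigr)=\tfrac12|x_0|^2+\sum_i|e_i|^2\chi(s_i),
\qquad \chi''(s)=\bigl(1-(\kappa-1)s\bigr)^{-1/(\kappa-1)},
\]
where $\chi''(s)=e^s$ if $\kappa=1$ and the norms are those at $\theta$. We have
$\chi''(0)=\chi'''(0)=1$ and $\chi''''=\kappa(\chi''')^2/\chi''$. So $\tilde\psi$ solves
\eqref{eq:pde}, and its second and third derivatives at $0$ are those of $\psi$ at
$\theta$.

\paragraph{Step 5: the algebra when $\kappa=3/2$.}
This is the equation of \citet{hildebrand13}; we include the short argument needed
here. Linearizing \eqref{eq:power} gives
\[
4L_{x^2}L_x=L_{x^3}+L_xL_{x^2}+2L_x^3 .
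\]
Subtracting the adjoint shows that $L_x$ and $L_{x^2}$ commute, which is the Jordan
identity. The same equation shows that $x^2=0$ forces $L_x^3=0$, and hence $L_x=0$.

Let $V_0=\{x:L_x=0\}$. Then $V_0^\perp$ is an ideal without nonzero nilpotents. It is
therefore semisimple and has a unit \citep[Chapter IV]{schafer66}, so it is a
Euclidean Jordan algebra. Such an algebra is an orthogonal sum of simple ideals
$V_i$, with units $e_i$, on which $\ip xy=\gamma_i\tr(xy)$ for the Jordan trace and
some $\gamma_i>0$ \citep[Section III.4]{faraut94}. Define
\[
\tilde\psi\Bigl(x_0+\sum_ix_i\Bigr)=\tfrac12|x_0|^2-\sum_i4\gamma_i\log\det(e_i-x_i/2).
\]
On $V_i$ its derivatives of orders two, three and four at $0$ are $\gamma_i\tr x^2$,
$\gamma_i\tr x^3$ and $\frac32\gamma_i\tr x^4$. So it has the required second and third
derivatives and solves \eqref{eq:pde} at $0$. By homogeneity of the cones it solves
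\eqref{eq:pde} on its whole domain.

\paragraph{Step 6: identification of the family.}
Equation~\eqref{eq:pde} determines all derivatives of order at least four from those
of orders two and three. By analyticity, $\psi(\theta+x)-\tilde\psi(x)$ is affine near
$x=0$. Under $P_\theta$ the components of $T$ corresponding to the summands of $V$ are
therefore independent, and $\cP$ is the product of the families that they generate.

The Laplace transform of a positive measure is singular at each finite endpoint of
its interval of convergence \citep[Chapter II]{widder41}. Applied along rays, this
shows that each summand of $\tilde\psi$ is, up to an affine term, the cumulant function
of its component on the whole space, half-line or translated cone where it is analytic.

If $\kappa\ge1$, these are the families in Theorem~\ref{thm:main}(b), with
$c=1/(\kappa-1)$ and hence $4\tau=(1+1/c)^{-1}$. Suppose that $\kappa<0$ and that a
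summand $\R e_i$ is present. Let $\phi$ be the cumulant function of the corresponding
component $Z$, and let $Z'$ be an independent copy. As $s\downarrow-1/(1-\kappa)$, the
function $\phi$ stays bounded, while
\[
\phi''(s)=\tfrac12e^{-2\phi(s)}\,\E\bigl[(Z-Z')^2e^{s(Z+Z')}\bigr]\longrightarrow0 .
\]
By Fatou's lemma $Z$ is constant, a contradiction. So for $\kappa<0$ only the Gaussian
factor remains. \qed

\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:mixture}}\label{app:mixture}

The first lemma is a version of \citet[Proposition 4]{mu21} for unbounded privacy
losses. Smoothing by wide independent noise is an idea from \citet{pomatto20} and
\citet{mu24}.

\begin{lemma}\label{lem:catalyst}
Let $a>1/2$ and $I=[\frac12-a,\frac12+a]$. Suppose that $M_E$ and $M_F$ are finite on
$I$ and that $\rho_\alpha(E)>\rho_\alpha(F)$ there. Then $E\otimes C\succeq F\otimes C$
for a regular pair $C$ that is isomorphic to $C^*$ and has
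$\delta_C(t)=O(e^{-(a-1/2)t})$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Taylor's formula with integral remainder, applied to $y^\alpha$ at $y=1$, gives
\[
\int_\R\bigl(\delta_E(t)-(1-e^t)_+\bigr)e^{(\alpha-1)t}\,dt
=\frac{M_E(\alpha)-1}{\alpha(\alpha-1)} .
\]
The integrand is nonnegative. The right side, read as $\rho_\alpha(E)/2$ at
$\alpha=0,1$, is strictly increasing in $\rho_\alpha(E)$. So
$\sigma(u)=e^{-u/2}(\delta_E(u)-\delta_F(u))$ satisfies
\[
\int|\sigma(u)|e^{a|u|}\,du<\infty,\qquad
\eta:=\min_{|\beta|\le a}\int\sigma(u)e^{\beta u}\,du>0 .
\]
Let $W(x)=a\sqrt{R^2+x^2}$, so that $|W'|\le a$ and $0\le W''\le a/R$. Let $C$ be the
pair of densities $Z^{-1}e^{-x/2-W(x)}$ and $Z^{-1}e^{x/2-W(x)}$ on $\R$. Its privacy
loss is $x$, and it has the stated regularity, symmetry and decay. Conditioning on $x$
gives
\[
\delta_{E\otimes C}(t)-\delta_{F\otimes C}(t)
=Z^{-1}e^{t/2-W(t)}\int\sigma(u)\,e^{W(t)-W(t-u)}\,du .
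\]
By Taylor's theorem,
\[
\bigl|e^{W(t)-W(t-u)}-e^{W'(t)u}\bigr|\le e^{a|u|}\min\{1,au^2/(2R)\}.
\]
By dominated convergence, for large $R$ the last integral is at least $\eta/2$ for
every $t$. Theorem~\ref{thm:blackwell} completes the proof.
\end{proof}

The second lemma is the duality argument behind \citet[Theorem 2]{mu21}.

\begin{lemma}\label{lem:riesz}
Let $\cS$ be a class of pairs that is closed under $\otimes$, and let $I$ be a compact
metric space. Let $E\mapsto r_E\in C(I)$ and $E\mapsto\Lambda(E)\in\R$ be additive on
$\cS$, with $r_{E_0}>0$ for some $E_0$. If $r_E>r_F$ implies
$\Lambda(E)\ge\Lambda(F)$, then $\Lambda(E)=\int r_E\,dm$ on $\cS$ for a finite positive
measure $m$.
\end{lemma}

\begin{proof}
Suppose that $\sum q_ir_{E_i}>0$. If the $q_i$ are rational, clear denominators, move
the negative terms across and add $E_0$ to both sides. The hypothesis then gives
$\sum q_i\Lambda(E_i)\ge0$. By compactness and approximation the same holds for real
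$q_i$. By adding a small multiple of $r_{E_0}$, it also holds when
$\sum q_ir_{E_i}\ge0$. So $r_E\mapsto\Lambda(E)$ defines a positive linear functional on
a subspace of $C(I)$ containing a strictly positive function. It extends positively
to $C(I)$ by the Hahn--Banach theorem, and the Riesz representation theorem applies.
\end{proof}

Now let $A$ be an accountant, let $I=[-1,2]$, and let $\cS$ consist of the pairs with
$M_E$ finite on $I$. If $\rho_\alpha(E)>\rho_\alpha(F)$ on $I$, then
Lemma~\ref{lem:catalyst} gives $A(E)^2+A(C)^2\ge A(F)^2+A(C)^2$. So
Lemma~\ref{lem:riesz} applies with $r_E(\alpha)=\rho_\alpha(E)$ and $\Lambda=A^2$. Since
$A(E^*)=A(E)$, we may average $m$ with its reflection. \qed

\subsection{Proof of Theorem~\ref{thm:inside}}\label{app:inside}

Let $\cP$ be immune. In each case we verify the hypothesis of
Theorem~\ref{thm:local}. This suffices, because the families in
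Theorem~\ref{thm:main}(b) are accountable and have unbounded statistics.

\paragraph{Exponential tail.}
Let $H_0=(P_{\theta-hx},P_\theta)$, with $\theta$ and $x$ as in the tail condition and
$h>0$ small. For some $K'>0$ and all large $t$,
\[
\delta_{H_0}(t)\ge\tfrac12P_\theta(\ell\ge t+\log2)\ge e^{-K't}.
\]
Put $H=H_0\otimes H_0^*$, $a=K'+1$ and $I=[\frac12-a,\frac12+a]$. Let $\cS$ be the
compositions with parameters in a ball so small that \eqref{eq:M} is finite on $I$.
Given $E,F\in\cS$ with $\rho_\alpha(E)>\rho_\alpha(F)$ on $I$, take $C$ from
Lemma~\ref{lem:catalyst}.

We claim that $H^{\otimes j}\succeq C$ for some $j$. Every pair $G$ satisfies
$\delta_G(-t)=1-e^{-t}+e^{-t}\delta_{G^*}(t)$, and both pairs here are isomorphic to
their reversals. So only $t\ge0$ matters. By the choice of $a$, there is $t_0$ with
$\delta_{H^{\otimes j}}\ge\delta_{H_0}\ge\delta_C$ on $[t_0,\infty)$ for every $j\ge1$. On
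$[0,t_0]$ we have $\delta_C\le\delta_C(0)<1$, whereas
$\delta_{H^{\otimes j}}\ge\delta_{H^{\otimes j}}(t_0)\to1$ as $j\to\infty$. The claim
follows.

Using $E\otimes C\succeq F\otimes C$ repeatedly, we get
\[
E^{\otimes k}\otimes H^{\otimes j}\succeq E^{\otimes k}\otimes C
\succeq F^{\otimes k}\otimes C\succeq F^{\otimes k}.
\]
Immunity gives $kd_R(E)^2+jd_R(H)^2\ge kd_R(F)^2$ for every $k$, and so
$d_R(E)\ge d_R(F)$. Apply Lemma~\ref{lem:riesz} to $d_R^2$ and symmetrize.

\paragraph{Bounded statistic.}
Let $\cS$ be all compositions from $\cP$. The function
$r_E(\alpha)=(1+|\alpha-\frac12|)\rho_\alpha(E)$ extends continuously to
$[-\infty,\infty]$, with end values $-2\operatorname{ess\,inf}\ell$ and
$2\operatorname{ess\,sup}\ell$. By Theorem~\ref{thm:mpst} and immunity, $r_E>r_F$ implies
$d_R(E)\ge d_R(F)$. Lemma~\ref{lem:riesz} gives $d_R(E)^2=\int r_E\,dm$, with $m$
symmetric. It remains to show that $m$ is supported on $[0,1]$.

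Fix $x\ne0$ and translate $T$ so that $x\cdot T$ has essential supremum $0$ and essential
infimum $-b<0$. Let $\phi(s)=\psi(sx)$, which is finite on $\R$. As $s\to\infty$, we have
$\phi'(s)\to0$ and $\phi(sy)/s\to b\max(-y,0)$. For $K>0$, let
$E_s=(P_{sx},P_{(1+K)sx})$. Along the straight segment, Cauchy--Schwarz gives
\[
d_R(E_s)^2\le Ks\bigl(\phi'((1+K)s)-\phi'(s)\bigr)=o(s).
\]
On the other hand, by \eqref{eq:M}, $r_{E_s}(\alpha)/s$ has a positive limit for every
finite $\alpha<-1/K$, and $r_{E_s}(-\infty)/s\to2Kb$. Fatou's lemma gives
$m([-\infty,-1/K))=0$. Let $K\to\infty$ and use symmetry. \qed

\subsection{Proof of Theorem~\ref{thm:gg}}\label{app:gg}

Let $\Pi(x)=\int_x^\infty f$ and $G=(-\log\Pi)^{1/N}$. On $[0,\infty)$ the derivative $G'$
is continuous, positive and tends to $1$. So $1/K\le G'\le K$ there, for some $K$.

The likelihood ratio of $S_\Delta$ is monotone, so its best power at size $\Pi(x)$ is
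$\Pi(x-\Delta)$. For both $S_\Delta$ and $S_1^{\otimes k}$, a reflection exchanges the two
laws. Reflecting and complementing turns a test of size $\Pi(x)$ and power $\Pi(x')$
into one of size $\Pi(-x')$ and power $\Pi(-x)$. By Theorem~\ref{thm:blackwell}, it thus
suffices to compare powers at the sizes $\Pi(x)$ with $x\ge\Delta/2$.

\paragraph{Many small shifts simulate a large one.}
The likelihood ratio test for $S_1^{\otimes k}$ has both errors at most
$M_{S_1}(1/2)^k=e^{-bk}$, where $b>0$. For large $k$ define
\[
G(x_0)^N=bk,\qquad j=\bigl\lfloor k\min\{1,b/G(1)^N\}\bigr\rfloor,\qquad
\Delta=\min\{x_0,\,j^{1/N}/K^2\}.
\]
Then $\Delta\ge c_1k^{1/N}$ for some $c_1>0$. If $\Delta/2\le x\le x_0$, this test has size
at most $\Pi(x)$ and power at least $\Pi(-x_0)\ge\Pi(x-\Delta)$.

If $x>x_0$, choose $y\ge1$ with $j^{1/N}G(y)=G(x)$, and reject when the first $j$
observations all exceed $y$. The size is $\Pi(x)$. The power is $\Pi(x')$, where
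$x'\ge0$ and $G(x')=j^{1/N}G(y-1)$. Then
\[
K(x-x')\ge G(x)-G(x')\ge j^{1/N}/K,
\]
so $x'\le x-\Delta$. Hence $S_1^{\otimes k}\succeq S_\Delta\succeq S_{c_1k^{1/N}}$.

\paragraph{A large shift simulates many small ones.}
Let $\varphi$ be a test for $S_1^{\otimes k}$ of size $\Pi(x)$. Let
$u(t)=-\log\E_t\varphi$, where $\E_t$ shifts every coordinate by $t$. Then
$\dot u=-\E_t[\varphi Z]/\E_t\varphi$, where $Z$ is the sum of the $k$ scores. Each score
has absolute value $N|\xi|^{N-1}$ with $\xi\sim f$. Young's inequality therefore gives a
constant $K_1$ with $\log\E_te^{\lambda|Z|}\le K_1k\lambda^N$ for all $\lambda\ge1$. By
Jensen's inequality,
\[
\lambda|\dot u|\le u+K_1k\lambda^N .
\]
Taking $\lambda^N=1+u/k$ gives $|\frac d{dt}(k+u)^{1/N}|\le(1+K_1)k^{1/N}$. Integrating
over $[0,1]$ and using subadditivity of $s^{1/N}$, we get
\[
u(1)^{1/N}\ge G(x)-(2+K_1)k^{1/N}.
\]
Put $\Delta=c_2k^{1/N}$ with $c_2=2K(2+K_1)$. For $x\ge\Delta/2$ the right side is at least
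$G(x-\Delta/2)$. So the power of $\varphi$ is at most $\Pi(x-\Delta/2)\le\Pi(x-\Delta)$,
and $S_\Delta\succeq S_1^{\otimes k}$. \qed

\end{document}
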